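\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\ee}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Rev}{\mathrm{Rev}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{What Does Efficiency Cost Buyers Who Can Reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider buyers who can prove facts about their values to a revenue-maximizing seller, and ask how much surplus they can keep in an efficient equilibrium. Halpern, Kehne, and Tucker-Foltz showed that, with several buyers or goods and pure strategies, it can be less than they would keep by staying silent. We show that the loss can be total. For every market size other than one buyer and one good, there is a finitely supported prior, with independent values and identical buyers, under which silence leaves the buyers a $1-\varepsilon$ fraction of the optimal welfare, while every efficient equilibrium, pure or mixed, leaves them nothing. For one good and two or more independent buyers whose priors are atomless and share a bounded support, we determine the closure of the set of efficient equilibrium payoffs. If the support is $[0,1]$, efficient partitions into intervals leave the buyers nothing. Yet if the buyers are i.i.d., efficient partitions into finite sets come arbitrarily close to the first-best buyer surplus. Finally, with one good, finitely supported independent priors, and pure strategies, requiring only that the good be sold costs $\ell$ buyers a factor of at most $\ell$, and this is tight.
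\end{abstract}

\section{Introduction}

A seller who is unsure what a buyer will pay may set a price that blocks a mutually beneficial trade. Hard evidence offers a way out, since an excluded buyer can prove that her value is low and be offered a discount. With one buyer and one good, Ali, Lewis, and Vasserman \cite{ALV} show that this remedy is free: any pure equilibrium can be made efficient without changing the payoff of any buyer type.

Competition complicates the picture. A buyer's evidence now changes what the seller can earn by turning away her rivals, and so it changes their prices too. Similarly, evidence about one good changes how the seller bundles it with another. This leads to the question,
\begin{quote}
\emph{``How much surplus must buyers give up for disclosure to make a market efficient?''}
\end{quote}

Halpern, Kehne, and Tucker-Foltz \cite{HKT} gave two impossibility theorems.
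\begin{itemize}
\item With two $U[0,1]$ buyers who disclose according to partitions into intervals, efficiency forces buyer surplus to be zero \cite[Theorem 3.4]{HKT}.
\item With several buyers or several goods, there are priors under which every pure equilibrium that always sells the goods gives less buyer surplus than no disclosure, and gives zero in the case of several goods \cite[Theorem 4.1]{HKT}. The proof consists of computer-checked examples with one buyer and two goods, and with two buyers and one good.
\end{itemize}
These theorems leave open how large the loss can be, and whether richer messages or randomization can avoid it. We strengthen both.

In Section~\ref{secAtomless} we study one good and $\ell\ge2$ independent buyers whose priors are atomless and share a bounded support. We describe the payoffs of all efficient equilibria, pure or mixed, up to closure (Theorem~\ref{thmChar}). One consequence extends the first theorem above to any number of buyers and all atomless priors with support $[0,1]$ (Corollary~\ref{corIntervals}). Another shows that its restriction to intervals is essential. For every atomless i.i.d.\ prior with bounded support, efficient pure equilibria can give the buyers almost all the welfare in excess of the seller's no-disclosure revenue, and no equilibrium gives more than that excess (Corollary~\ref{corIID}). For two uniform buyers the supremum is $1/4$, compared with $11/64$ for the best equilibrium found in \cite{HKT}.

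In Section~\ref{secImpossibility} we take the second theorem to its extreme. For every market size other than one buyer and one good, we construct a finitely supported prior under which no disclosure leaves the buyers a $1-\varepsilon$ fraction of the optimal welfare, while every efficient equilibrium, pure or mixed, leaves them exactly zero (Theorem~\ref{thmMain}). The values are independent, the buyers are identically distributed, and the proof uses no computation. Covering mixed equilibria is a real strengthening, since they can be strictly better for buyers than all pure ones (Proposition~\ref{propMixed}). This answers a question from \cite{HKT}.

With several buyers, always selling is a weaker requirement than efficiency. For one good, finitely supported priors, and pure strategies, we show that its worst-case cost is a factor of exactly $\ell$ (Theorem~\ref{thmSell}).

\subsection{Related work}

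Verifiable disclosure goes back to Grossman \cite{Grossman} and Milgrom \cite{Milgrom}. Our benchmark comes from Bergemann, Brooks, and Morris \cite{BBM}, who show that an intermediary committed to a signalling scheme can give a single buyer all the welfare above the seller's original revenue. Haghpanah and Siegel \cite{HS} characterize when this remains possible with several products.

The closest work on auctions is by Alijani, Banerjee, Munagala, and Wang \cite{ABMW}. They give two \emph{non-identical} buyers for whom every efficient signalling scheme retains at most an $\varepsilon$ fraction of the no-signalling buyer surplus. Their bound applies even to an intermediary with commitment. Theorem~\ref{thmMain} concerns disclosure equilibria, but has identical buyers and a surplus of exactly zero. For discrete regular i.i.d.\ buyers, they also obtain a constant-factor approximation to the benchmark. For atomless i.i.d.\ buyers, Corollary~\ref{corIID} obtains a factor of $1-\varepsilon$ with no regularity, commitment, or coordination of signals.

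The idea of splitting a prior into posteriors that share a virtual value function is due to earlier work. Shen, Tang, and Zeng \cite{STZ} use it for bidders who commit to signalling schemes. Bergemann, Heumann, and Wang \cite{BHW} use it for a single screened buyer, and characterize the feasible inverse hazard rates by a majorization constraint. The linear constraints in Theorem~\ref{thmChar} are of this kind. What we add is that efficiency forces such a splitting, with one function for all buyers, and that under a strict form of the constraints it can be realized exactly by a deterministic partition into finite sets.

Ali, Kleiner, and Zhang \cite{AKZ} show that, for a single sender with a density, disclosure equilibria approximate the payoffs of information design in a broad class of games. They also show that intervals do not suffice for this in monopoly pricing. Kuwahara and Mikami \cite{KM} realize the extreme outcomes of \cite{BBM} by deterministic segmentations with countably supported posteriors, in a market with unlimited supply. Neither result involves buyers competing for a good, where exact efficiency constrains every posterior virtual value.

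\section{Model}\label{secModel}

We use the disclosure game of \cite{ALV,HKT}. A seller with no costs has $m$ goods and faces $\ell$ additive buyers. Values are nonnegative, bounded, and independent across buyers. Play has two stages:
\begin{enumerate}
\item Each buyer learns her vector of values and publicly announces a set that contains it. She may randomize.
\item The seller updates his beliefs and runs a mechanism that maximizes revenue subject to Bayesian incentive compatibility (IC) and interim individual rationality (IR).
\end{enumerate}
In an \emph{equilibrium}, each type sends only messages that maximize her expected utility. The belief about a buyer depends only on her own message, is concentrated on the closure of that message, and is a version of the conditional distribution of her value. Strategies, beliefs, and mechanisms are measurable. A lottery over optimal mechanisms is itself an optimal mechanism, so the seller may randomize too.

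\emph{Buyer surplus} is the expected sum of the buyers' utilities. We write $W$ for the expected optimal welfare and $\Rev$ for the optimal revenue without disclosure.

\subsection{Special equilibria}

An equilibrium \emph{always sells} if every good is allocated with probability one. It is \emph{efficient} if, with probability one, every good goes to a buyer who values it most. For one buyer these notions agree.

An equilibrium is \emph{partitional} if each buyer announces the cell containing her value in some fixed partition. With one good, any profile of partitions supports an equilibrium, as noted in \cite{HKT}. A type cannot announce another cell. After any other message $M$, the seller believes that her value is $\sup M$ and charges that amount if she wins, so she gains nothing.

\subsection{Virtual values}

Let $\mu$ be a distribution of values for one good. Let $R_\mu$ be the least concave function on $[0,1]$ that lies weakly above the \emph{revenue points} $\big(\mu[p,\infty),\,p\,\mu[p,\infty)\big)$ for all $p\geq0$. The (ironed) \emph{virtual value} $\phi_\mu(v)$ is the right derivative of $R_\mu$ at $\mu(v,\infty)$, taken to be $-\infty$ if $\mu(v,\infty)=1$. We use the following standard facts from Myerson's theory \cite{Myerson}. See \cite{Elkind} for finite supports and \cite{MS} for arbitrary distributions.

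\begin{lemma}\label{lemMyerson}
For distributions with bounded support, the following hold.
\begin{enumerate}
\item[(a)] The function $\phi_\mu$ is nondecreasing and $\phi_\mu(v)\le v$, with equality at the top of the support.
\item[(b)] For every $t\ge0$ we have $\int_{[t,\infty)}\phi_\mu\,d\mu=R_\mu(\mu[t,\infty))\ge t\,\mu[t,\infty)$, with equality when $t$ is the bottom of the support.
\item[(c)] Suppose the values $v_i\sim\mu_i$ are independent, and put $Z_i=\phi_{\mu_i}(v_i)$. The optimal revenue is $\ee[\max(0,Z_1,\dots,Z_\ell)]$. In every optimal mechanism, the allocation $x$ maximizes $\sum_iZ_ix_i$ almost surely, and buyer $i$ has expected utility $\ee[(v_i-Z_i)x_i]$.
\item[(d)] Selling to a buyer with the largest nonnegative virtual value, with ties broken by any fixed priority order, is the allocation of an optimal mechanism that is dominant-strategy IC and ex post IR. For finite supports, the winner pays the least point of her support at which she would still win.
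\end{enumerate}
\end{lemma}

\section{Disclosure with atomless buyers}\label{secAtomless}

In this section there is one good and there are $\ell\ge2$ buyers. Their values $v_i\sim F_i$ are independent, and the $F_i$ are atomless with a common support $V\subseteq[0,1]$. We scale values so that $\max V=1$.

\subsection{Example: pairing low types with high types}

Take two $U[0,1]$ buyers and let $\tau=\sqrt3-1$. The map $T(v)=1-v^2/2$ sends $[0,\tau]$ onto $[\tau,1]$ and fixes $\tau$. The sets $\{v,T(v)\}$ with $v\in[0,\tau]$ therefore partition $[0,1]$. Suppose both buyers use this partition.

On hearing $\{v,T(v)\}$, the seller puts odds $|T'(v)|=v$ on the high type against the low type. The high type's virtual value is her value, and the low type's is
\[
v-v\,(T(v)-v)=v^2+v^3/2 .
\]
So virtual value is a nonnegative, strictly increasing function of value, and the equilibrium is efficient. By Lemma~\ref{lemMyerson}(c), buyer surplus is
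\[
\int_0^\tau\Big(v-v^2-\frac{v^3}2\Big)\,2v\,dv=\frac{48\sqrt3-82}{15}\approx0.076 .
\]
Thus messages with two elements already escape the zero-surplus conclusion for intervals.

\subsection{Characterizing efficient equilibria}

Let $\Psi$ be the set of nondecreasing functions $\psi$ on $[0,1]$ such that $0\le\psi(v)\le v$ and
\begin{equation}\label{eqPsi}
\int_{[t,1]}(\psi(v)-t)\,dF_i(v)\ge0\qquad\text{for all buyers $i$ and all }t\in[0,1].
\end{equation}
For $\psi\in\Psi$, define $U(\psi)\in\mathbb R^\ell$ by
\[
U_i(\psi)=\ee\big[(v_i-\psi(v_i))\,\ind\{v_i=\textstyle\max_jv_j\}\big].
\]

\begin{theorem}\label{thmChar}
Suppose there is one good and there are $\ell\geq 2$ independent buyers with atomless priors on a common support, scaled as above.
\begin{enumerate}
\item[(i)] In every efficient equilibrium, pure or mixed, the vector of expected buyer utilities is $U(\psi)$ for some $\psi\in\Psi$.
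\item[(ii)] For every $\psi\in\Psi$ and $\varepsilon>0$, there is a partitional equilibrium that is efficient at every value profile and gives each buyer $i$ expected utility within $\varepsilon$ of $U_i(\psi)$. Its messages are finite sets of bounded size.
\end{enumerate}
\end{theorem}

The best buyer surplus compatible with efficiency is therefore the value of a linear program in the single function $\psi$. We prove one lemma for each direction.

\begin{lemma}\label{lemCommon}
Fix an efficient equilibrium, and let $Z_i$ be buyer $i$'s virtual value under the posterior that her message induces. There is $\psi\in\Psi$ such that $Z_i=\psi(v_i)$ almost surely for every $i$.
\end{lemma}

\begin{proof}
The pairs $(v_i,Z_i)$ are independent across buyers. Let $V^\circ$ be the set of $t$ such that $(s,t)$ meets $V$ for every $s<t$. The set $V\setminus V^\circ$ is countable, so $v_i\in V^\circ$ almost surely. Define
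\[
\psi_j(t)=\operatorname{ess\,sup}\big(\max(Z_j,0)\,\ind\{v_j<t\}\big).
\]
This function is nondecreasing and left-continuous, and $0\le\psi_j(t)\le t$.

When $v_i\in V^\circ$, each rival of $i$ has value below $v_i$ with positive probability. If they all do, then $i$ wins, so $Z_i\ge0$ and $Z_i\ge Z_j$ for all $j$ by Lemma~\ref{lemMyerson}(c). Independence and Fubini's theorem give
\begin{equation}\label{eqLower}
Z_i\ge\psi_j(v_i)\quad\text{almost surely, for all }j\ne i .
\end{equation}
If $t\in V^\circ$ and $s<t$, then $v_i\in(s,t)$ with positive probability, so \eqref{eqLower} implies $\psi_i(t)\ge\psi_j(s)$. Letting $s\uparrow t$ and using symmetry, we see that all the $\psi_j$ agree on $V^\circ$.

On the other hand, almost surely $Z_i\le\psi_i(t)$ for every rational $t>v_i$. Since $\psi_i$ has countably many jumps and $F_i$ is atomless, $Z_i\le\psi_i(v_i)$ almost surely. Together with \eqref{eqLower}, this gives $Z_i=\psi_1(v_i)$ almost surely. Averaging Lemma~\ref{lemMyerson}(b) over the posteriors of buyer $i$ shows that $\psi_1$ satisfies \eqref{eqPsi}.
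\end{proof}

For the converse, we build cells from the top down, repeatedly attaching a low type to a cell of higher types. The attachment must be one-to-one and must produce exactly the right posterior odds. The next lemma provides it, and is proved in Appendix~\ref{appMatching}.

\begin{lemma}[Matching Lemma]\label{lemMatching}
Let $F$ and $\nu$ be finite atomless Borel measures on $[0,1]$. Let $I\subseteq[0,t]$ and $H\subseteq[t+\gamma,1]$ be Borel sets, where $\gamma>0$, and let $h:I\to(0,1]$ be Borel. If $\int_Ih\,dF<\int_H(b-t)\,d\nu(b)$, then there is a Borel injection $T:I\to H$ with
\[
\nu(T(A))=\int_A\frac{h(v)}{T(v)-v}\,dF(v)\qquad\text{for every Borel }A\subseteq I .
\]
\end{lemma}

\begin{lemma}\label{lemRealize}
Let $F$ be an atomless distribution on $[0,1]$, and let $\psi$ be nondecreasing with $0\le\psi(v)\le v$. Suppose there are $\tau\in(0,1)$ and $\sigma>0$ such that $\psi(v)=v$ for $v>\tau$ and
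\[
\int_{(t,1]}(\psi-t)\,dF\ge\sigma\qquad\text{for all }t\in[0,\tau].
\]
Then there is a Borel partition of $[0,1]$ into cells of size at most $1+\lceil3/\sigma\rceil$, and a version of the posteriors, such that on every cell the posterior $\mu$ has full support and $\phi_\mu=\psi$.
\end{lemma}

\begin{proof}
Call a finite set with a full-support distribution $\mu$ \emph{good} if
\begin{equation}\label{eqGood}
\sum_{w\ge v}\psi(w)\mu(w)=v\,\mu[v,1]\qquad\text{for each of its points }v .
\end{equation}
Its revenue points then lie on a concave polygon whose slopes are the values of $\psi$, so $\phi_\mu=\psi$ on the set. We index each cell by its least element, which we call its \emph{base}.

Put $L=\lceil3/\sigma\rceil$, and choose $\tau=t_0\ge t_1\ge\dots\ge t_L=0$ with $F(t_{k+1},t_k]\le\sigma/3$ for all $k$. We construct a Borel partition of $(t_k,1]$ into good cells of size at most $k+1$, by induction on $k$. Write $\mu_b$ for the distribution on the cell with base $b$. Let $\nu$ be the image of $F|_{(t_k,1]}$ under the map that sends a type to its base. We maintain that $b\mapsto\mu_b$ is Borel and
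\begin{equation}\label{eqBayes}
\int\mu_b\,d\nu(b)=F|_{(t_k,1]},
\end{equation}
which says that the $\mu_b$ are the posteriors. For $k=0$, singletons work.

For the inductive step, write $t=t_k$. The measure $\nu$ is atomless because the cells are finite. By \eqref{eqGood} we have $\int\psi\,d\mu_b=b$, so
\[
\int(b-t)\,d\nu(b)=\int_{(t,1]}(\psi-t)\,dF\ge\sigma .
\]
Let $H$ be the set of bases that are at least $t+\sigma/2$. As $\nu$ has mass at most one, $\int_H(b-t)\,d\nu\ge\sigma/2$. Let $I=\{v\in(t_{k+1},t]:\psi(v)<v\}$ and $h(v)=v-\psi(v)$. Then $\int_Ih\,dF\le\sigma/3$, so the Matching Lemma gives an injection $T:I\to H$.

Put $g(v)=h(v)/(T(v)-v)$. Add each $v\in I$ to the cell with base $T(v)$, and give the enlarged cell the distribution
\[
\frac{\delta_v+g(v)\,\mu_{T(v)}}{1+g(v)},
\]
where $\delta_v$ is the point mass at $v$. Equation \eqref{eqGood} still holds at the old points. It holds at $v$ because $\psi(v)+g(v)T(v)=(1+g(v))\,v$.

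Since $\nu(T(A))=\int_Ag\,dF$, the new measure on the bases in $I$ is $(1+g)\,dF$. The enlarged cells thus contribute
\[
\int_I\big(\delta_v+g(v)\mu_{T(v)}\big)\,dF(v)=F|_I+\int_{T(I)}\mu_b\,d\nu(b)
\]
to the left side of \eqref{eqBayes}, as required. The other points of $(t_{k+1},t]$ have $\psi(v)=v$ and become good singletons. After step $L$, we add the good singleton $\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmChar}]
Part (i) follows from Lemma~\ref{lemCommon} and Lemma~\ref{lemMyerson}(c). For (ii), take $\lambda\in(0,1]$ and $\tau\in(0,1)$, and let
\[
\tilde\psi(v)=\begin{cases}(1-\lambda)\psi(v)+\lambda v&\text{if }v\le\tau,\\ v&\text{if }v>\tau.\end{cases}
\]
This function is nonnegative and strictly increasing. For $t\le\tau$, \eqref{eqPsi} gives
\[
\int_{(t,1]}(\tilde\psi-t)\,dF_i\ge\lambda\int_{(\tau,1]}(v-\tau)\,dF_i>0 .
\]
So Lemma~\ref{lemRealize} gives each buyer a partition under which her virtual value is always $\tilde\psi(v_i)$. These partitions support an equilibrium in which the seller runs the auction of Lemma~\ref{lemMyerson}(d), and that auction always sells to a buyer of highest value. Buyer $i$ has expected utility
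\begin{equation}\label{eqUtility}
(1-\lambda)\,\ee\big[(v_i-\psi(v_i))\,\ind\{v_i=\textstyle\max_jv_j\le\tau\}\big],
\end{equation}
which tends to $U_i(\psi)$ as $\lambda\to0$ and $\tau\to1$.
\end{proof}

\subsection{Efficiency versus buyer welfare}

Our first consequence extends \cite[Theorem 3.4]{HKT} from two uniform buyers to general priors.

\begin{corollary}\label{corIntervals}
Suppose $\ell\ge2$ independent buyers have atomless priors with support $[0,1]$. In every efficient equilibrium induced by partitions into intervals, all cells are singletons and buyer surplus is zero.
\end{corollary}

\begin{proof}
Let $\psi$ be as in Lemma~\ref{lemCommon}. Suppose a cell of buyer $i$ has endpoints $a<b$. By Lemma~\ref{lemMyerson}(b), the virtual value has mean $a$ on this cell, and mean greater than $a$ on its upper half. It is therefore less than $a$ with positive probability. By monotonicity $\psi(a)<a$, and in particular $a>0$.

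Up to a null set, the event $v_i<a$ is a union of cells. Applying Lemma~\ref{lemMyerson}(b) to these cells gives $\int_{[t,a)}(\psi-t)\,dF_i\ge0$ for each $t\in[0,a)$. Hence $\psi(a)\ge t$ for all such $t$, a contradiction. So all cells are singletons, and the seller extracts the whole surplus.
\end{proof}

With arbitrary partitions and identical buyers, the conflict disappears.

\begin{corollary}\label{corIID}
Suppose $\ell\ge2$ buyers have i.i.d.\ values from an atomless distribution $F$ with bounded support. No equilibrium, pure or mixed, has buyer surplus above $W-\Rev$. Every number in $[0,W-\Rev)$ is the buyer surplus of an efficient partitional equilibrium.
\end{corollary}

\begin{proof}
The seller can ignore the messages and run the dominant-strategy optimal auction for the prior. He therefore earns at least $\Rev$, which proves the upper bound.

By Lemma~\ref{lemMyerson}(a) and (b), the function $\psi=\max(0,\phi_F)$ lies in $\Psi$. Since it is nondecreasing, Lemma~\ref{lemMyerson}(c) gives
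\[
\sum_iU_i(\psi)=\ee[\max_iv_i]-\ee[\max_i\psi(v_i)]=W-\Rev .
\]
As $\lambda$ and $\tau$ vary, the sum of \eqref{eqUtility} over the buyers takes every value in $[0,W-\Rev)$.
\end{proof}

For two uniform buyers, $W-\Rev=\frac23-\frac5{12}=\frac14$. Conjecture 3.2 of \cite{HKT} proposes an equilibrium with surplus $\frac{11}{64}$ as the best partitional one, so it is false for arbitrary partitions. The evidence in \cite{HKT} concerns partitions into intervals, and we do not settle that version.

The assumption of identical priors cannot be dropped. Let $F_1$ be uniform, and let the other buyers have density proportional to $e^{-Kv}$ on $[0,1]$. Without disclosure, buyer 1 wins whenever $2v_1-1$ exceeds all other values, so her utility is at least $\frac18-o(1)$ as $K\to\infty$. For $\psi\in\Psi$ and $v\ge\delta>0$, applying \eqref{eqPsi} to buyer 2 at $t=v-\delta$ gives
\[
v-\delta\le\psi(v)+\Pr[v_2>v\mid v_2\ge v-\delta]\le\psi(v)+e^{-K\delta}.
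\]
Taking $\delta=K^{-1/2}$ shows that $v-\psi(v)=o(1)$ uniformly. So every efficient equilibrium has buyer surplus $o(1)$.

\section{General impossibility results}\label{secImpossibility}

We now allow atoms, and show that efficiency can cost even identical buyers everything.

\begin{theorem}\label{thmMain}
Let there be $\ell$ buyers and $m$ goods with $\ell m\ge2$, and let $\varepsilon>0$. There is a finitely supported prior with $W>0$, in which all $\ell m$ values are independent and the buyers are identically distributed, such that:
\begin{enumerate}
\item[(i)] Without disclosure, every revenue-optimal mechanism gives buyer surplus at least $(1-\varepsilon)W$.
\item[(ii)] Every efficient equilibrium, pure or mixed, gives buyer surplus zero.
\end{enumerate}
\end{theorem}

Adding goods that all buyers value at zero affects neither conclusion. It thus suffices to treat one buyer with two goods (Section~\ref{subGoods}), and $\ell\ge2$ buyers with one good (Section~\ref{subBuyers}).

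\subsection{Why mixed strategies matter}

Halpern et al.\ \cite[Section 6]{HKT} ask whether mixed equilibria can be better for buyers than all pure ones. They can, so a proof of (ii) must address them directly.

\begin{proposition}\label{propMixed}
Suppose one buyer has value $1$, $2$, or $3$ for one good, with probabilities $\frac2{12},\frac3{12},\frac7{12}$. Every equilibrium with a pure messaging strategy gives her zero. An equilibrium in which both she and the seller randomize gives her $\frac7{12}$.
\end{proposition}

\begin{proof}
Conditional on any set of types, the only optimal price is the largest value in the set. This proves the first claim.

Now let type 1 send $\{1,3\}$ and type 2 send $\{2,3\}$. Let type 3 send these messages with probabilities $\frac17$ and $\frac67$, respectively. After $\{1,3\}$, the prices 1 and 3 are both optimal, and the seller picks each with probability $\frac12$. After $\{2,3\}$, the price 2 is optimal, and he picks it. Type 3 gets expected utility 1 from either message. Other messages are deterred as in Section~\ref{secModel}.
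\end{proof}

\subsection{Multiple goods}\label{subGoods}

Suppose there is \textbf{one buyer} and there are \textbf{two goods}. Fix an integer $K\ge3$ and a number $\eta\in(0,\frac12)$. Good 2 has value 1 or 3, each with probability $\frac12$. Independently, good 1 has value $a_k$ with probability $p_k$ for $1\le k\le K$, where
\[
a_1=1,\qquad a_2=3+\eta,\qquad a_{k+1}=a_k/\eta\quad(k\ge2).
\]
The probabilities sum to one and satisfy $(a_{k+1}-a_k)p_{k+1}=(1+\eta)a_kp_k$. In particular $a_kp_k$ increases with $k$, and so
\begin{equation}\label{eqPairs}
a_jp_j<(a_k-a_j)p_k\qquad\text{for all }j<k .
\end{equation}
As $\eta\to0$ with $K$ fixed, we have $p_1\to\frac23$, $p_2\to\frac13$, and $a_kp_k\to1$ for $k\ge2$. The mean value $E$ of good 1 tends to $K-\frac13$.

\paragraph{Without disclosure.}
Fix an optimal mechanism. Let $x(k,z)$ and $y(k,z)$ be the probabilities with which type $(a_k,z)$ gets goods 1 and 2, and let $u(k,z)$ be her utility. IC gives
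\[
u(k+1,z)\ge u(k,z)+(a_{k+1}-a_k)\,x(k,z),\qquad u(k,3)\ge u(k,1)+2y(k,1).
\]
Let $d\ge0$ be the slack in the first inequality at $(k,z)=(1,3)$, and let $q_k=\sum_{j\ge k}p_j$. Since $(a_{k+1}-a_k)q_{k+1}\ge a_kp_k$, summation by parts yields
\[
\sum_kp_k\big(a_kx(k,z)-u(k,z)\big)\le a_Kp_K-u(1,z)-q_2d\,\ind\{z=3\}.
\]
Also $y(1,1)\le u(1,3)/2$, so
\[
\sum_kp_k\big(y(k,1)+3y(k,3)\big)\le3+q_2+\tfrac12u(1,3)-p_2(1-y(2,1)).
\]
Adding these bounds, we get
\[
2\,\Rev\le2a_Kp_K+3+q_2-\Big[\tfrac12u(1,3)+q_2d+p_2(1-y(2,1))\Big].
\]
Selling only the bundle, at price 4, earns $4(1-p_1/2)=2+2q_2$. Hence the bracket is at most $2a_Kp_K-1-3q_2$, which tends to zero with $\eta$.

The three terms of the bracket are nonnegative, so $u(1,3)\to0$, $d\to0$, and $y(2,1)\to1$, uniformly over optimal mechanisms. Therefore
\[
(2+\eta)\,x(1,3)=u(2,3)-u(1,3)-d\ge2y(2,1)-o(1)=2-o(1).
\]
Type $(a_1,3)$ thus gets good 1 with probability $1-o(1)$, and by IR she pays at most 4. Every type can imitate her, so buyer surplus is at least $(1-o(1))E-4$. As $W=E+2$, taking $K$ large and then $\eta$ small proves (i).

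\paragraph{With efficient disclosure.}
Fix an efficient equilibrium, and write $s(\theta)$ for the sum of the two values of type $\theta$. Every gap $a_{k+1}-a_k$ exceeds 2, so $s$ orders the types lexicographically.

After almost every message, all types in the support of the posterior get both goods. By IC they pay the same price, and by optimality this price is the least $s(\theta)$ in the support. A type randomizes only among messages that lead to the same price, so we can group the types by the price they pay. Each group $C$ contains the type $\theta=(a_j,z)$ for which $s(\theta)$ is that price. The posteriors that lead to this price average to the prior conditioned on $C$.

We claim that $C=\{\theta\}$, which proves (ii). Suppose not. We construct a menu that earns more than $s(\theta)$ against the prior conditioned on $C$. It then does so against a set of these posteriors of positive probability, contradicting optimality.

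If some type in $C$ values good 1 above $a_j$, let $a_k$ be the least such value and put $\alpha=1/(a_k-a_j)$. Otherwise put $\alpha=0$. If $z=1$ and $(a_j,3)\in C$, put $\beta=\frac12$, and otherwise put $\beta=0$. For small $\delta>0$, offer the following menu.
\begin{center}
\begin{tabular}{c|c|c}
Probability of good 1 & Probability of good 2 & Price\\\hline
$1$ & $1$ & $s(\theta)+\delta$\\
$1-\alpha\delta$ & $1-\beta\delta$ & $s(\theta)-\delta(\alpha a_j+\beta z)$
\end{tabular}
\end{center}
Type $\theta$ takes the second option and gets zero. Every other $(a',z')\in C$ has $\alpha(a'-a_j)+\beta(z'-z)\ge1$, so she weakly prefers the first option. It gives her positive utility when $\delta$ is small. Up to a positive factor, the change in revenue is
\[
\Pr[C\setminus\{\theta\}]-\frac{p_j}2\,(\alpha a_j+\beta z).
\]
If $\alpha>0$, then $C$ has a type with first coordinate $a_k$, whose mass $p_k/2$ exceeds $\alpha a_jp_j/2$ by \eqref{eqPairs}. If $\beta>0$, then $C$ has the type $(a_j,3)$, whose mass $p_j/2$ exceeds $\beta zp_j/2$. At least one of $\alpha$ and $\beta$ is positive, so revenue increases. This proves the claim.

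\subsection{Multiple buyers}\label{subBuyers}

Now suppose there is \textbf{one good} and there are $\ell\ge2$ \textbf{i.i.d.\ buyers}. Let their distribution $D$ put mass $p_k>0$ on $a_k$, where $0=a_0<a_1<\dots<a_K$. For $k\ge1$ define
\[
g_k=(a_k-a_{k-1})\,p_k ,
\]
and call $D$ \emph{steep} if $g_1<g_2<\dots<g_K$.

For a steep distribution, efficiency makes every pool unravel from below. Once type $a_{k-1}$ has been separated from all higher types, type $a_k$ must have virtual value at least $a_{k-1}$ in order to beat her. This leaves no room for a higher type to join $a_k$.

\begin{lemma}\label{lemUnravel}
If $D$ is steep, every efficient equilibrium with pure messaging strategies has buyer surplus zero. The same holds for every efficient mixed equilibrium if, in addition,
\begin{equation}\label{eqThin}
\big(1-p_0^{\ell-1}\big)\,a_K<\min_{k\ge1}\,(a_k-a_{k-1}).
\end{equation}
\end{lemma}

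\begin{proof}
Statements about posteriors below hold almost surely. We prove by induction on $k\ge1$ that, for every buyer, a posterior whose support contains $a_k$ contains no larger type. It follows that each positive type has virtual value equal to her value. Type 0 either has virtual value 0, or has negative virtual value and never wins. By Lemma~\ref{lemMyerson}(c), buyer surplus is then zero.

Assume the claim for all positive indices below $k$, and fix a buyer. With value $a_k$, she must win when all her rivals have value $a_{k-1}$. For $k>1$, their virtual values are then $a_{k-1}$. For $k=1$, winning requires a nonnegative virtual value. In both cases, every posterior $\mu$ of hers that contains $a_k$ satisfies
\begin{equation}\label{eqBeat}
\phi_\mu(a_k)\ge a_{k-1}.
\end{equation}
Suppose that, with positive probability, her posterior contains both $a_k$ and a larger type. Let $a_j$ be the least larger type for which this happens.

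\textbf{Step 1:} \emph{Every posterior that contains $a_j$ also contains $a_k$.} This is immediate for pure strategies, so assume \eqref{eqThin}. Consider a message whose posterior contains both types. After sending it, type $a_k$ wins with probability at least $p_0^{\ell-1}$. Type $a_j$ can imitate her, and so gets at least
\[
p_0^{\ell-1}(a_j-a_k)>a_j-a_{k+1}.
\]

Now consider a posterior that contains $a_j$ but not $a_k$. By the inductive hypothesis, its least positive type is at least $a_{k+1}$. That type gets utility zero in any optimal mechanism. Indeed, type 0 has negative virtual value if it is present and never wins, so otherwise the seller could raise the payments of all positive types by the same amount. By IC, type $a_j$ gets at most $a_j-a_{k+1}$. She therefore does not send such a message.

\textbf{Step 2:} \emph{Every posterior $\mu$ that contains $a_k$ satisfies}
\begin{equation}\label{eqRent}
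(a_k-a_{k-1})\,\mu(a_k)\ge(a_j-a_k)\,\mu(a_j).
\end{equation}
Let $q=\mu[a_k,\infty)$ and $q'=\mu(a_k,\infty)$. The choice of $j$ gives $q'=\mu[a_j,\infty)$. By the inductive hypothesis, $a_k$ is the least positive type in $\mu$, so the only possible revenue point to the right of $q$ is $(1,0)$.

If $R_\mu(q)>a_kq$, then $q<1$ and $R_\mu$ is affine on $[q',1]$ with $R_\mu(1)=0$. Its slope $\phi_\mu(a_k)$ is then negative, contrary to \eqref{eqBeat}. So $R_\mu(q)=a_kq$, and
\[
a_{k-1}\,\mu(a_k)\le\phi_\mu(a_k)\,\mu(a_k)=R_\mu(q)-R_\mu(q')\le a_kq-a_jq'=a_k\,\mu(a_k)-(a_j-a_k)q' .
\]
Since $q'\ge\mu(a_j)$, this proves \eqref{eqRent}.

By Step 1, \eqref{eqRent} also holds for posteriors that do not contain $a_k$. Averaging it over all posteriors gives $g_k\ge(a_j-a_k)p_j\ge g_j$, which contradicts steepness.
\end{proof}

Steepness may look restrictive, but an arbitrarily small perturbation achieves it.

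\begin{lemma}\label{lemSteep}
Let $G$ be supported on points $0<u_1<\dots<u_J$, and let $\eta>0$. There is a finitely supported distribution $G'$ on $(0,u_J]$, within total variation distance $\eta$ of $G$, such that $(1-\rho)\delta_0+\rho\,G'$ is steep for every $\rho\in(0,1)$.
\end{lemma}

\begin{proof}
Put $u_0=0$. Just below each $u_j$, insert a point $u_j-\eta_j>u_{j-1}$ with mass $\sigma_j\le\eta/J$. Before normalization, the quantity $g$ equals $\eta_jG(u_j)$ at $u_j$, and equals $(u_j-\eta_j-u_{j-1})\sigma_j$ at the new point. Choose positive numbers $\eta_J,\sigma_J,\eta_{J-1},\sigma_{J-1},\dots$ in this order, each small enough that the next value of $g$ is below the previous one. Normalizing and mixing with $\delta_0$ multiply all values of $g$ by the same constant.
\end{proof}

To construct the prior, let $G$ be supported on $\{1,2,4,\dots,2^J\}$, with
\[
G[2^j,\infty)=\Big(1-\frac j{2J}\Big)2^{-j}\qquad(0\le j\le J).
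\]
Its mean is at least $1+J/4$, and every price above 1 earns at most $1-\frac1{2J}$. Apply Lemma~\ref{lemSteep} with $\eta$ so small that $G'$ has mean $E\ge J/4$, and that under $G'$ the price 1 earns more than every higher price. Let $D=(1-\rho)\delta_0+\rho\,G'$. For small $\rho$, condition \eqref{eqThin} holds, so Lemma~\ref{lemUnravel} proves (ii).

Every monopoly price of $D$ is at most 1. So $R_D$ is strictly increasing up to the point $D[1,\infty)$, and $\phi_D(1)>0>\phi_D(0)$. Without disclosure, a buyer of value 1 therefore wins whenever all her rivals have value 0. By IC and IR, type $v$ gets at least $(1-\rho)^{\ell-1}(v-1)^+$. Hence buyer surplus is at least
\[
\ell\rho\,(1-\rho)^{\ell-1}(E-1),\qquad\text{while}\qquad W\le\ell\rho\,E .
\]
Taking $J$ large and then $\rho$ small proves (i), and completes the proof of Theorem~\ref{thmMain}.

Lemma~\ref{lemSteep} also shows that steep distributions are weakly dense among distributions on $[0,1]$. Atomless distributions are dense as well. For i.i.d.\ buyers, the supremum of buyer surplus over efficient pure equilibria is thus zero on one dense set of priors, and is $W-\Rev$ on another.

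\subsection{The cost of always selling}

The multiple-buyer case of \cite[Theorem 4.1]{HKT} asks only that the good be sold. Under this weaker requirement the loss is bounded, and we can determine it.

\begin{theorem}\label{thmSell}
Suppose there is one good and there are $\ell\ge2$ independent buyers with finitely supported priors. Consider equilibria with pure messaging strategies.
\begin{enumerate}
\item[(i)] If some such equilibrium has buyer surplus $S$, then one that always sells has buyer surplus at least $S/\ell$.
\item[(ii)] For every $\varepsilon>0$, there is an i.i.d.\ prior on three values with the following property. If $S$ is the buyer surplus of any optimal mechanism without disclosure, then $S>0$, and every such equilibrium that always sells has buyer surplus at most $(1/\ell+\varepsilon)S$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose a buyer $i$ with utility at least $S/\ell$. As in the one-buyer argument of \cite{ALV}, let each of her types with a negative virtual value reveal itself. Leave the rest of the partitions unchanged.

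If a cell with posterior $\mu$ loses some types, then $R_\mu$ has a kink at the quantile of the least remaining type, and so passes through that revenue point. The remaining types therefore keep their virtual values. Now $Z_i\ge0$ always, so the auction of Lemma~\ref{lemMyerson}(d) with top priority for $i$ always sells. She wins wherever she could win before, with the same $v_i-Z_i$. Since $v_i-Z_i\ge0$ everywhere, Lemma~\ref{lemMyerson}(c) shows that her utility does not fall.

For (ii), take a small $\delta>0$ and put $p=\delta(1-\delta/4)$. Let the values be $\delta/2$, $1$, and $2$, with probabilities $1-\delta-p$, $\delta$, and $p$. When type $\delta/2$ is pooled with a higher type, her virtual value is at most $\delta/2-(1-\delta/2)p<0$. When type 1 is pooled with type 2, her virtual value is $1-p/\delta=\delta/4$. In all other cases virtual value equals value, and no ironing occurs.

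By Lemma~\ref{lemMyerson}(c), a buyer who does not pool types 1 and 2 gets zero. A buyer who pools them gets $p$ times the probability that her type 1 wins. Without disclosure, this gives $S\ge\ell p\,(1-2\delta)^{\ell-1}$.

If the good is always sold, some buyer must separate her type $\delta/2$, since otherwise all virtual values could be negative. With probability at least $1-2\delta$, this buyer has virtual value $\delta/2>\delta/4$. Each of her rivals thus gets at most $2\delta p$, and total surplus is at most $p\,(1+2\delta(\ell-1))$. The ratio of the two bounds tends to $1/\ell$ as $\delta\to0$.
\end{proof}

\section{Conclusion}

What does efficiency cost buyers who can reveal? It can cost them all of their surplus, even when they are identical, may randomize, and would keep nearly all the welfare by staying silent. For one good and atomless i.i.d.\ buyers with unrestricted messages, it costs them arbitrarily little. The difference is that an atomless prior lets a pure strategy set the posterior odds in each pool precisely, while a large atom must join a pool as a whole.

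Several questions remain. Our two-good example uses goods with different distributions, and we do not know whether a total loss is possible for one buyer with i.i.d.\ goods. Our argument for mixed equilibria with several buyers uses a large atom at zero, so it does not show that the zero-surplus priors remain dense when buyers randomize. It would also be interesting to find the analogue of Theorem~\ref{thmSell} for mixed strategies.

\begin{thebibliography}{99}
\bibitem{AKZ} S. N. Ali, A. Kleiner, and K. Zhang. From design to disclosure. arXiv:2411.03608, version of November 2026.
\bibitem{ALV} S. N. Ali, G. Lewis, and S. Vasserman. Voluntary disclosure and personalized pricing. \emph{Review of Economic Studies}, 90(2), 2023. arXiv:1912.04774.
\bibitem{ABMW} R. Alijani, S. Banerjee, K. Munagala, and K. Wang. The limits of an information intermediary in auction design. In \emph{EC}, 2022. arXiv:2009.11841.
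\bibitem{BBM} D. Bergemann, B. Brooks, and S. Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3), 2015.
\bibitem{BHW} D. Bergemann, T. Heumann, and M. C. Wang. Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366, version of June 2026.
\bibitem{Elkind} E. Elkind. Designing and learning optimal finite support auctions. In \emph{SODA}, 2007.
\bibitem{Grossman} S. J. Grossman. The informational role of warranties and private disclosure about product quality. \emph{Journal of Law and Economics}, 24(3), 1981.
\bibitem{HS} N. Haghpanah and R. Siegel. The limits of multiproduct price discrimination. \emph{American Economic Review: Insights}, 4(4), 2022.
\bibitem{HKT} D. Halpern, G. Kehne, and J. Tucker-Foltz. Can buyers reveal for a better deal? In \emph{IJCAI}, 2022. Numbering follows arXiv:2106.13882.
\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
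\bibitem{KM} K. Kuwahara and S. Mikami. Privacy-preserving disclosure and welfare. arXiv:2611.32072, 2026.
\bibitem{Milgrom} P. R. Milgrom. Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics}, 12(2), 1981.
\bibitem{MS} P. K. Monteiro and B. F. Svaiter. Optimal auction with a general distribution: Virtual valuation without densities. \emph{Journal of Mathematical Economics}, 46(1), 2010.
\bibitem{Myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{STZ} W. Shen, P. Tang, and Y. Zeng. Buyer signaling games in auctions. In \emph{AAMAS}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lemMatching}}\label{appMatching}

We use three standard facts about Borel subsets of $[0,1]$ \cite[Sections 13 and 15]{Kechris}. An injective Borel map sends Borel sets to Borel sets and has a Borel inverse. Every uncountable Borel set contains a copy of the Cantor set. Any two uncountable Borel sets are Borel isomorphic.

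Let $N=\nu(H)$, which is positive by hypothesis. We list the points of $H$ from the top by setting
\[
b(z)=\max\{c\in[0,1]:\nu(H\cap[c,1])\ge z\}\qquad(0\le z\le N),
\]
and we put $b(z)=b(N)$ for $z>N$. The function $b$ is nonincreasing, left-continuous, and at least $t+\gamma$. Since $\nu$ is atomless, $b$ is injective on $(0,N]$. It sends Lebesgue measure on that interval to $\nu|_H$.

Starting from $y_0=0$, define functions on $[0,1]$ by
\[
y_{r+1}(v)=\int_{I\cap[0,v]}\frac{h(s)}{b(y_r(s))-s}\,dF(s).
\]
The integrand lies in $(0,1/\gamma]$ and is nondecreasing in $y_r(s)$. So the $y_r$ increase pointwise to a bounded function $y$. By left-continuity of $b$ and monotone convergence, $y(v)=\rho[0,v]$, where $\rho$ is the measure on $I$ given by
\[
d\rho(s)=\frac{h(s)}{b(y(s))-s}\,dF(s).
\]
As $\rho$ is atomless, $y$ sends $\rho$ to Lebesgue measure on $[0,Y]$, where $Y=y(1)$. Using $s\le t$ for $s\in I$, we obtain
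\[
\int_0^Y(b(z)-t)\,dz=\int_I\big(b(y(s))-t\big)\,d\rho(s)\le\int_Ih\,dF<\int_0^N(b(z)-t)\,dz .
\]
Hence $Y<N$.

Let $I_0$ be the set of $v\in I$ such that $y(v)>0$, $b(y(v))\in H$, and $y$ takes the value $y(v)$ at no other point. A monotone function takes only countably many values more than once, and $b(z)\in H$ for almost every $z\in(0,N]$. So $I_0$ is Borel and $\rho(I\setminus I_0)=0$. Because $\rho$ has a positive density on $I$, we also have $F(I\setminus I_0)=0$.

On $I_0$, define $T=b\circ y$. This is a Borel injection into $H$, and for every Borel $A\subseteq I_0$,
\[
\nu(T(A))=\mathrm{Leb}(y(A))=\rho(A)=\int_A\frac{h(v)}{T(v)-v}\,dF(v).
\]

It remains to define $T$ on the null set $I\setminus I_0$. The set $H\setminus T(I_0)$ has $\nu$-measure $N-Y>0$, so it is uncountable and contains a copy of the Cantor set. That copy splits into uncountably many disjoint Cantor sets, and at least one of them is $\nu$-null. We extend $T$ by a Borel injection of $I\setminus I_0$ into this null set, which changes neither side of the required identity. \qed

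\end{document}
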